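\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\artanh}{artanh}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bs}{\mathbf{s}}

\begin{document}
\title{A Logarithmic Law and a Sharp Threshold for the Risk Gap of Federated Fine-Tuning in Wireless Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In wireless federated fine-tuning, model switching and uplink outages leave each module with only part of the device gradients. Under the usual gradient growth condition, the mean squared aggregation error is at most $b+m\|\nabla F\|^2$, where $F$ is the global risk. For $\xi$-strongly convex risks, the standard analysis gives the error floor $b/(2\xi(1-m))$ and fails for $m\ge1$. In this paper, we determine the worst-case floor for strongly convex local losses and every $m$. First, a bound on the inference risk gap in each round is derived, in which the pole $1/(1-m)$ is replaced by the logarithmic factor $\artanh(\sqrt m)/\sqrt m$. Second, the long-term risk gap is bounded in closed form for every $m$ and every condition number $\kappa$. It stays bounded in $\kappa$ for $m<1$, grows as $\ln\kappa$ for $m=1$, and grows linearly for $m>1$. Finally, we prove that no algorithm can improve the long-term bound, even by a constant factor, when a given fraction of the data may be missing from every round.
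\end{abstract}

\section{Introduction}
Low-rank adaptation (LoRA) \cite{lora} allows edge devices to fine-tune a foundation model by exchanging small modules with a base station. In the paradigm of Wang \emph{et al.} \cite{source}, the base station keeps several modules, and the devices switch among them from round to round. Each module is updated with the gradients of those subscribers whose uplinks succeed. With heterogeneous data, this partial aggregate differs from the global gradient, and the inference risk settles at a floor. The main result of \cite{source}, its Theorem~1, is an upper bound on the resulting risk gap.

Most analyses of this floor bound the squared aggregation error by $b+m\|\nabla F\|^2$ and insert it into the descent lemma. In \cite{fs}, such an error bound is proved for partial sums of gradients. In \cite{chen}, it is applied to wireless federated learning, which gives the floor $b/(2\xi(1-m))$ for $m<1$. In \cite{as}, the same dependence on $m$ is obtained for general biased gradients, and in \cite{allouah} a similar pole appears for Byzantine devices. In \cite{cho}, biased device selection is shown to cost at most a term linear in the condition number. In \cite{su}, the minimax error under adversarial dropouts is found up to constant factors when the dropout fraction is small, and in \cite{morishita} the floor due to residual selection bias is bounded up to constants. In \cite{focus,xiang}, the bias is removed by modified algorithms, provided that every device is heard with positive probability.

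These results do not give the exact size of the floor, or its behavior as $m$ approaches and exceeds one. That range matters for model switching, since a module typically misses most of the devices. We settle both questions for the long-term risk gap, with the update rule and step size of \cite{source} and under a weaker growth condition. The contributions are the following.
\begin{itemize}
\item \textit{First}, the risk gap in each round is bounded for arbitrary switching decisions. The bound stays finite over time for every $m$, and for $m<1$ it replaces the pole $1/(1-m)$ by a logarithm.
\item \textit{Second}, the long-term floor is shown to be at most $bG(m,\kappa)/(2\xi)$ for an explicit function $G$, which has a phase transition at $m=1$.
\item \textit{Finally}, a converse with the same constant is proved for all algorithms. The exact threshold is also found under the per-sample growth condition of \cite{source,chen}.
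\end{itemize}

The proofs use the Moreau envelope as a potential function. This idea is known from \cite{dd}, and envelope potentials also appear in exact last-iterate analyses of unbiased stochastic gradient methods \cite{cr}. The new ingredient is a descent inequality that tolerates larger relative errors as the envelope parameter grows, which we then integrate over that parameter.

\section{System Model of Switching-Based Fine-Tuning}
We follow the model of \cite{source}. A gNodeB (gNB) serves $K$ user equipments (UEs) and keeps $N$ modules on top of a foundation model $\bw_0$. The $n$-th merged model is $\bw_n^t=\bw_0+\Delta\bw_n^t\in\mathbb R^d$, and all losses are evaluated at merged models. UE $k$ has a fixed data volume $D_k$, weight $\rho_k=D_k/\sum_jD_j$, and risk $F_k(\bw)=\E_{\bs\sim\mathcal D_k}l(\bw;\bs)$, where $\bs$ is a sample from its distribution $\mathcal D_k$. The global risk is $F=\sum_k\rho_kF_k$, with minimum $F^*$.

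Let $\beta_{n,k}^t\in\{0,1\}$ indicate that UE $k$ subscribes to module $n$ in round $t$. Let $\gamma_{n,k}^t\in\{0,1\}$ indicate that its uplink succeeds, which has probability $\lambda_{n,k}$ given the past and the subscriptions. The received data fraction and the aggregation weights are
\begin{equation}
Z_n^t=\sum_{k=1}^K\rho_k\beta_{n,k}^t\gamma_{n,k}^t,\qquad
a_{n,k}^t=\frac{\rho_k\beta_{n,k}^t\gamma_{n,k}^t}{Z_n^t}.
\end{equation}
With step size $\eta>0$, the gNB performs the update
\begin{equation}\label{eq:update}
\bw_n^{t+1}=\bw_n^t-\eta\,\bg_n^t(\bw_n^t),\qquad
\bg_n^t=\sum_{k=1}^Ka_{n,k}^t\nabla F_k^t .
\end{equation}
With \emph{full gradients}, $F_k^t=F_k$. With \emph{sampled gradients}, $F_k^t$ is the empirical risk on $D_k$ fresh independent samples, drawn independently of the weights. The subscriptions may depend on the past, and the links may be correlated.

A module that receives nothing is left unchanged, and that round is not counted for it. Thus $\bw_n^t$ is the model after $t$ updates, and $\E_t$ denotes expectation given the past and given $Z_n^t>0$.\footnote{For predetermined subscriptions and fading that is independent across rounds, one may condition on the set of empty rounds. The bound on each module then holds in calendar time, with $t$ equal to its number of updates.}

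\section{Generalization Performance Analysis}
The risk gap of \cite{source} compares the uniform ensemble of the modules with the best model for each UE. After $t$ updates, it is
\begin{equation}\label{eq:gap}
\begin{aligned}
\Phi_t&=\sum_{k=1}^K\rho_k\,\E\Big[\frac1N\sum_{n=1}^NF_k(\bw_n^t)-\min F_k\Big]\\
&=\Gamma+\frac1N\sum_{n=1}^N\E\big[F(\bw_n^t)-F^*\big],
\end{aligned}
\end{equation}
where $\Gamma=F^*-\sum_k\rho_k\min F_k$. Every algorithm has $\Phi_t\ge\Gamma$, so the quantity to determine is $\Phi_t-\Gamma$. We write $R_n=F(\bw_n^0)-F^*$ and $R=\frac1N\sum_nR_n$.

\begin{assumption}\label{as:convex}
Each loss $l(\cdot;\bs)$ is $\xi$-strongly convex and has an $\epsilon$-Lipschitz gradient. The gradient of $F$ is $L$-Lipschitz, where $0<\xi<L\le\epsilon$. We write $\kappa=L/\xi$.
\end{assumption}
\begin{assumption}\label{as:avg}
For all $\bw$, $\sum_k\rho_k\E_{\bs\sim\mathcal D_k}\|\nabla l(\bw;\bs)\|^2\le\zeta_1+\zeta_2\|\nabla F(\bw)\|^2$.
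\end{assumption}
\begin{assumption}\label{as:sample}
For all $\bw$ and $\bs$, $\|\nabla l(\bw;\bs)\|^2\le\zeta_1+\zeta_2\|\nabla F(\bw)\|^2$.
\end{assumption}

Assumption~\ref{as:convex}, with $L=\epsilon$, follows from the first two assumptions of \cite{source}.\footnote{We read the Lipschitz condition of \cite{source} as a condition on the gradient, since no strongly convex function on $\mathbb R^d$ is Lipschitz. As in \cite{source}, convexity is in $\Delta\bw$, so joint training of two LoRA factors is not covered.} Assumption~\ref{as:sample} is the growth condition of \cite{source,chen}. It implies Assumption~\ref{as:avg}, which is a bounded dissimilarity condition as in \cite{scaffold}.

Both growth conditions force $\zeta_2\ge1$, by Jensen's inequality and because $\nabla F$ is unbounded. The rate $A_n^t$ in \cite[Theorem~1]{source} is at most $\frac{2\xi}{\epsilon}(1-4\zeta_2K)$ and is therefore negative. For $\zeta_1>0$, that bound grows without limit in $t$.

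Switching and outages enter our analysis through deterministic constants $b_n^t,m_n^t\ge0$ such that, for all $\bw$,
\begin{equation}\label{eq:error}
\E_t\|\bg_n^t(\bw)-\nabla F(\bw)\|^2\le b_n^t+m_n^t\|\nabla F(\bw)\|^2 .
\end{equation}
The next lemma collects standard estimates of these constants. Part (b) is the estimate of \cite{fs,chen}. We drop the indices $n,t$.

\begin{lemma}\label{lem:error}
Inequality \eqref{eq:error} holds with any deterministic upper bound on either of the following pairs.

(a) Under Assumption~\ref{as:avg} with full gradients, $(b,m)=\vartheta\cdot(\zeta_1,\zeta_2-1)$. Here $\vartheta$ is the largest eigenvalue of $\E_t[\bv\bv^\top]$, where $v_k=(a_k-\rho_k)/\sqrt{\rho_k}$, and $\vartheta\le\E_t[1/Z-1]$. With sampled gradients, $\vartheta$ is replaced by $\max\{\vartheta,\max_k\E_t[a_k^2]/(\rho_kD_k)\}$.

(b) Under Assumption~\ref{as:sample} with full gradients, $(b,m)=4\E_t[(1-Z)^2]\cdot(\zeta_1,\zeta_2)$. For given subscriptions, $\E_t[(1-Z)^2]\le\sum_k\rho_k(1-\beta_k\lambda_k)$.
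\end{lemma}
\begin{proof}
Let $\sigma_k^2$ be the variance of one sample gradient at UE $k$. Assumption~\ref{as:avg} states that
\[
\sum_k\rho_k\big(\|\nabla F_k-\nabla F\|^2+\sigma_k^2\big)\le\zeta_1+(\zeta_2-1)\|\nabla F\|^2 .
\]
The error is $\sum_kv_k\sqrt{\rho_k}(\nabla F_k-\nabla F)$ plus uncorrelated sampling noise. The mean squares of these two parts are at most $\vartheta\sum_k\rho_k\|\nabla F_k-\nabla F\|^2$ and $\sum_k\E_t[a_k^2]\sigma_k^2/D_k$. Together with $\|\bv\|^2=1/Z-1$, this gives (a).

For (b), the error is $(1-Z)(\bg-\bg')$, where $\bg'$ is the weighted mean of the missing gradients. Both $\bg$ and $\bg'$ obey the bound of Assumption~\ref{as:sample}. Finally, $(1-Z)^2\le1-Z$, and conditioning on $Z>0$ cannot raise the mean of $1-Z$.
\end{proof}

For $x>\sqrt m$, define
\begin{equation}
I_m(x)=\int_x^\infty\frac{\mathrm dy}{y^2-m}=\frac1{\sqrt m}\artanh\frac{\sqrt m}{x},
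\end{equation}
where expressions at $m=0$ are understood as limits.

\begin{theorem}\label{th:round}
Let Assumption~\ref{as:convex} and \eqref{eq:error} hold, and let $\eta\le1/\epsilon$. Fix $t\ge1$. For each $n$, choose $x_n^t\ge\max\{1,\max_{j<t}(m_n^j)^{1/2}\}$ and set
\begin{equation}\label{eq:rec}
x_n^j=x_n^{j+1}+\eta\xi\big(x_n^{j+1}-m_n^j/x_n^{j+1}\big)
\end{equation}
for $j=t-1,\dots,0$. Then
\begin{equation}\label{eq:round}
\begin{aligned}
\Phi_t\le{}&\underbrace{\Gamma}_{\text{Heterogeneity}}+\frac1N\sum_{n=1}^N\big[1+\kappa(x_n^t-1)\big]\\
&\times\Big(\underbrace{\frac{R_n}{x_n^0}}_{\text{Initial model}}
+\underbrace{\frac\eta2\sum_{j=0}^{t-1}\frac{b_n^j}{x_n^{j+1}}}_{\text{Switching and outages}}\Big).
\end{aligned}
\end{equation}
In particular, if $b_n^j\le b$ and $m_n^j\le m$, then for every $x\ge1$ with $x^2>m$,
\begin{equation}\label{eq:closed}
\begin{aligned}
\Phi_t\le\Gamma+[1+\kappa(x-1)]\Big[&\frac{R\,(1+2\eta\xi)^{-t/2}}{\sqrt{x^2-m}}\\
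&+\Big(1+\frac{\eta\xi}2\Big)^2\frac{b\,I_m(x)}{2\xi}\Big].
\end{aligned}
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:round}.
\end{proof}

With Lemma~\ref{lem:error}(b) and $\eta=1/\epsilon$, Theorem~\ref{th:round} bounds $\Phi_t$ in terms of $\beta_{n,k}^t$ and $\lambda_{n,k}$ under the hypotheses of \cite{source}. The initial gap decays at a geometric rate that does not depend on $m$, and the last term vanishes when all full gradients arrive. For $m<1$ one may take $x=1$. Up to the factor $(1+\eta\xi/2)^2$, the classical multiplier $1/(1-m)=\sum_{i\ge0}m^i$ then becomes
\[
I_m(1)=\frac{\artanh\sqrt m}{\sqrt m}=\sum_{i\ge0}\frac{m^i}{2i+1}.
\]

For the long-term average of $\Phi_t$ we obtain the exact constant. Let $x_\star=\max\{1,m\kappa/(\kappa-1)\}$ and
\begin{equation}\label{eq:G}
G(m,\kappa)=I_m(x_\star)+\kappa(1-1/x_\star).
\end{equation}

\begin{theorem}\label{th:long}
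Let Assumption~\ref{as:convex} and \eqref{eq:error} hold with $b_n^t\le b$ and $m_n^t\le m$, and let $\eta\le1/\epsilon$. For every $T\ge1$,
\begin{equation}\label{eq:long}
\frac1T\sum_{t=0}^{T-1}\Phi_t\le\Gamma+\frac{G(m,\kappa)}{2\xi}\Big(b+\frac{2R}{\eta T}\Big).
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:long}.
\end{proof}

The function $G$ has three regimes as $\kappa$ grows:
\begin{equation}
G(m,\kappa)=
\begin{cases}
\artanh(\sqrt m)/\sqrt m,&m\le1-1/\kappa,\\
1+\frac12\ln(2\kappa-1),&m=1,\\
(1-1/m)\,\kappa+O_m(1),&m>1.
\end{cases}
\end{equation}
Moreover, $I_m(x_\star)\le x_\star/(x_\star^2-m)\le\kappa/x_\star$, so $G\le\kappa$. Together with the series above, this gives $G<1/(1-m)$ for all $0<m<1$.

The gain comes from the strong convexity of the local losses, which \cite{source} assumes and \cite{chen,as} do not. Without it the pole cannot be removed. For $F(w)=\xi w^2/2$, the field $F'-\sqrt{b+mF'^2}$ satisfies \eqref{eq:error} and vanishes at a point where $F=b/(2\xi(1-m))$.

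\section{Optimality of the Risk Gap Bounds}
Consider patterns of switching and outages in which each update misses at most a fraction $\delta\in(0,1)$ of the data, i.e., $Z_n^t\ge1-\delta$. With full gradients, Lemma~\ref{lem:error}(a) gives
\begin{equation}\label{eq:bm}
b=\frac{\delta\zeta_1}{1-\delta},\qquad m=\frac{\delta(\zeta_2-1)}{1-\delta}.
\end{equation}
One such pattern has a \emph{silent group}: UEs of total weight $\delta$ are never heard, and all other UEs contribute to every update. If subscriptions are limited, the latter visit the modules in turn.

\subsection{A Converse for All Fine-Tuning Algorithms}
The converse allows any randomized algorithm, even one that knows the losses of the heard UEs completely. It uses the usual argument with two indistinguishable instances, as in \cite{su,allouah}. The instances are chosen to meet Theorem~\ref{th:long} with equality.

\begin{theorem}\label{th:converse}
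Let $\zeta_1>0$, $\zeta_2\ge1$ and $\xi<L\le\xi+\delta(\epsilon-\xi)$, and let $b,m$ be given by \eqref{eq:bm}. Suppose that there is a silent group of weight $\delta$. There are two one-dimensional instances that satisfy Assumptions~\ref{as:convex} and~\ref{as:avg} and have the same $\Gamma$, on which the risk gaps $\Phi_t^+$ and $\Phi_t^-$ of any algorithm obey
\begin{equation}\label{eq:converse}
\frac{\Phi_t^++\Phi_t^-}2\ge\Gamma+\frac{b\,G(m,\kappa)}{2\xi}\qquad\text{for all }t.
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:converse}.
\end{proof}

For $L$ in this range, Theorems~\ref{th:long} and~\ref{th:converse} show that the minimax long-term value of $\Phi_t-\Gamma$ is exactly $bG(m,\kappa)/(2\xi)$. The plain update \eqref{eq:update} with $\eta=1/\epsilon$ attains it without knowing $\delta$, $\zeta_1$ or $\zeta_2$. The phase transition lies at $\delta\zeta_2=1$. For larger $L$, the converse applies with $\kappa'=1+\delta(\epsilon/\xi-1)$ in place of $\kappa$, and it is still exact when $m\le1-1/\kappa'$. The converse does not restrict other algorithms on patterns in which every UE is eventually heard.

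The bound for a single round is close to the same value.

\begin{corollary}\label{cor}
Under the hypotheses of Theorem~\ref{th:long},
\[
\limsup_{t\to\infty}\Phi_t\le\Gamma+C\Big(1+\frac{\eta\xi}2\Big)^2\frac{b\,G(m,\kappa)}{2\xi}.
\]
Here $C=1$ for $m\le1-1/\kappa$. For $1-1/\kappa<m\le1$, $C\to1$ uniformly as $\kappa\to\infty$. For $m>1$, $C=\sqrt m\artanh(1/\sqrt m)$, which is below $1.25$ when $m\ge2$.
\end{corollary}
\begin{proof}
We apply \eqref{eq:closed} and write $Q(x)=[1+\kappa(x-1)]I_m(x)$. In the first case, $Q(1)=G$. In the second case, $G\ge\frac12\ln(2\kappa-1)$, while $I_m\le I_1$ gives
\[
Q\Big(1+\frac1{\kappa\ln\kappa}\Big)\le\frac12\Big(1+\frac1{\ln\kappa}\Big)\ln(1+2\kappa\ln\kappa).
\]
In the third case, $Q(x_\star)=I_m(x_\star)+x_\star I_m(x_\star)\,\kappa(1-1/x_\star)$. The function $xI_m(x)$ decreases to one and $x_\star\ge m$. Hence $Q(x_\star)\le mI_m(m)\,G$.
\end{proof}

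\subsection{The Threshold under the Per-Sample Growth Condition}
The stronger Assumption~\ref{as:sample} moves the transition from $\delta\zeta_2=1$ to $\delta^2\zeta_2=1$. For $0<c\le1$ and $m\ge1-c$, let
\[
x_-=\max\Big\{1,\frac m{1-c/\kappa}\Big\},\qquad x_+=\frac m{1-c},
\]
with $x_+=\infty$ when $c=1$. Then $\sqrt m<x_-\le x_+$. Define
\begin{equation}\label{eq:J}
J(c,m)=\frac\kappa c\Big(1-\frac1{x_-}\Big)+\int_{x_-}^{x_+}\frac{\mathrm dx}{x^2-m}+\frac1{x_+},
\end{equation}
so that $J(1,m)=G(m,\kappa)$.

\begin{theorem}\label{th:sample}
Let $\zeta_1>0$ and $\delta\zeta_2\ge1$, and set
\[
H=\frac{\delta^2\zeta_1}{2\xi(1-\delta)}\,J(1-\delta,\delta^2\zeta_2).
\]

(a) Let Assumptions~\ref{as:convex} and~\ref{as:sample} hold, with full gradients and $Z_n^t\ge1-\delta$. If $\eta\le\min\{1/\epsilon,(1-\delta)/L\}$, then
\[
\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\Phi_t\le\Gamma+H.
\]

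(b) In the setting of Theorem~\ref{th:converse}, there are two instances that satisfy Assumptions~\ref{as:convex} and~\ref{as:sample} and have the same $\Gamma$, on which any algorithm obeys, for all $t$,
\[
\frac{\Phi_t^++\Phi_t^-}2\ge\Gamma+\min\Big\{1,\frac{(1-\delta)^2}{\delta^2}\Big\}H.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:long} for (a) and Appendix~\ref{app:converse} for (b).
\end{proof}

Thus $H$ is the exact minimax floor in this setting when $\delta\le1/2$. For every $\delta$, the floor is bounded, logarithmic or linear in $\kappa$ according as $\delta^2\zeta_2$ is below, equal to or above one. By comparison, the bound of \cite{chen} requires $4\delta\zeta_2<1$. In the remaining range $\delta\zeta_2<1$, part (a) holds with $H=\delta^2\zeta_1/(2\xi(1-\delta^2\zeta_2))$, which we do not claim to be exact.

\section{Numerical Results}
Table~\ref{tab} evaluates the formulas above. No training experiments are involved. The first row is the classical descent bound. The second is the elementary bound obtained by contracting the distance to the minimizer of $F$. At $m=0.99$, the better of the two exceeds $G$ by a factor of about $33$. At $m=1$, the factor is above $200$.

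\begin{table}[h]
\centering
\caption{Long-term floor in units of $b/(2\xi)$, for $\kappa=1000$}
\label{tab}
\begin{tabular}{lccccc}
\toprule
$m$&$0.5$&$0.9$&$0.99$&$1$&$2$\\
\midrule
Descent bound \cite{chen}&$2$&$10$&$100$&$\infty$&$\infty$\\
Contraction bound&$1000$&$1000$&$1000$&$1000$&$1000$\\
$G(m,\kappa)$&$1.25$&$1.92$&$3.01$&$4.80$&$501$\\
\bottomrule
\end{tabular}
\end{table}

The bounds also quantify the value of switching. Take $K=100$ and $N=4$ as in \cite{source}, with equal data volumes, full gradients and reliable links. A fixed split into four equal groups has $\vartheta=3$, so the bound is uniform in $\kappa$ only for $\zeta_2<4/3$. If the split is redrawn uniformly in each round, the matrix in Lemma~\ref{lem:error}(a) has trace $3$ and, by symmetry, $99$ equal nonzero eigenvalues. Then $\vartheta=1/33$, and the range widens to $\zeta_2<34$.

\section{Conclusion}
We have determined the worst-case long-term risk gap of federated fine-tuning with model switching and outages, for strongly convex local losses. The pole of the classical bound is replaced by a logarithm, and the dependence on the condition number changes at a sharp threshold. Plain aggregation attains the minimax constant. The bound for a single round is asymptotically exact for $m\le1$. For $m>1$ it is exact only up to the factor in Corollary~\ref{cor}, and we leave open whether that factor is needed.

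\appendices
\section{Proof of Theorem~\ref{th:round}}\label{app:round}
By \eqref{eq:gap}, it suffices to treat one module. We drop the index $n$ and shift $F$ so that $F^*=0$.

\emph{Envelopes.} For $\tau>0$, let
\[
M_\tau(\bw)=\min_{\bz}\Big\{F(\bz)+\frac{\|\bw-\bz\|^2}{2\tau}\Big\}.
\]
Let $\bz$ be the minimizer and $\bu=\bu_\tau(\bw)=\nabla F(\bz)$. For $\tau=0$, set $M_0=F$ and $\bz=\bw$. Then
\[
\bw=\bz+\tau\bu,\qquad M_\tau(\bw)=F(\bz)+\tfrac\tau2\|\bu\|^2\ge0.
\]
By Fenchel duality, $M_\tau(\bw)=\max_{\bv}\{\langle\bv,\bw\rangle-\widehat F(\bv)-\frac\tau2\|\bv\|^2\}$, where $\widehat F$ is the convex conjugate of $F$, and the maximum is attained at $\bu_\tau$. Hence $\tau\mapsto M_\tau(\bw)$ is convex with subgradient $-\frac12\|\bu_\tau\|^2$. For $h\ge0$, this gives
\begin{align}
M_\tau(\bw)-\tfrac h2\|\bu_\tau\|^2&\le M_{\tau+h}(\bw),\label{eq:shift}\\
M_\tau(\bw)-M_{\tau+h}(\bw)&=\tfrac12\textstyle\int_\tau^{\tau+h}\|\bu_r\|^2\,\mathrm dr.\label{eq:int}
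\end{align}
Smoothness and strong convexity give $\|\bu\|^2/(2L)\le F(\bz)\le\|\bu\|^2/(2\xi)$, so
\begin{equation}\label{eq:pl}
\frac{1+L\tau}{2L}\|\bu\|^2\le M_\tau(\bw)\le\frac{1+\xi\tau}{2\xi}\|\bu\|^2.
\end{equation}
Expanding $F(\bz+\tau\bu)$ around $\bz$ gives
\begin{equation}\label{eq:expand}
\tfrac{\tau(1+\xi\tau)}2\|\bu\|^2\le F(\bw)-M_\tau(\bw)\le\tfrac{\tau(1+L\tau)}2\|\bu\|^2.
\end{equation}
Combining \eqref{eq:pl} and \eqref{eq:expand}, we obtain
\begin{equation}\label{eq:sandwich}
(1+\xi\tau)M_\tau(\bw)\le F(\bw)\le(1+L\tau)M_\tau(\bw).
\end{equation}

\emph{A family of descent inequalities.} The scale $c$ below equals one everywhere except in Theorem~\ref{th:sample}. The case $c=1$, $\tau=0$ is the classical descent lemma.

\begin{lemma}\label{lem:key}
Let $\bg$ be the gradient of a $\xi$-strongly convex, $\epsilon$-smooth function. Let $0<c\le1$, $\eta\le\min\{1/\epsilon,c/L\}$ and $\bw^+=\bw-\eta\bg(\bw)$. For $\tau\ge0$ and $x=1+c\xi\tau$,
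\[
M_\tau(\bw^+)\le M_\tau(\bw)+\frac\eta{2c}\Big(\frac{\|c\,\bg(\bz)-\bu\|^2}x-x\|\bu\|^2\Big),
\]
where $\bz$ and $\bu$ are those associated with $\bw$ and $\tau$.
\end{lemma}
\begin{proof}
Let $\sigma=\eta/c\le1/L$, $q=1-\eta\xi$ and $\be=c\,\bg(\bz)-\bu$. By smoothness, for every $\bv$,
\[
F(\bv)\le F(\bz)-\frac\sigma2\|\bu\|^2+\frac{\|\bv-\bz+\sigma\bu\|^2}{2\sigma}.
\]
Taking the $\tau$-envelope of both sides at $\bw^+$ gives
\begin{equation}\label{eq:major}
M_\tau(\bw^+)\le F(\bz)-\frac\sigma2\|\bu\|^2+\frac{\|\bw^+-\bz+\sigma\bu\|^2}{2(\tau+\sigma)}.
\end{equation}
The map $P(\bv)=\bv-\eta\bg(\bv)$ is the gradient of a convex, $q$-smooth function, so it is $q$-Lipschitz. We have
\[
\bw^+-\bz+\sigma\bu=P(\bw)-P(\bz)-\sigma\be,
\]
and this vector has norm at most $q\tau\|\bu\|+\sigma\|\be\|$. Since $q\tau+\sigma x=\tau+\sigma$, the Cauchy--Schwarz inequality yields
\[
\frac{(q\tau\|\bu\|+\sigma\|\be\|)^2}{\tau+\sigma}\le q\tau\|\bu\|^2+\frac\sigma x\|\be\|^2.
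\]
Insert this into \eqref{eq:major} and use $F(\bz)=M_\tau(\bw)-\frac\tau2\|\bu\|^2$. The coefficient of $\|\bu\|^2$ becomes $\frac12(q\tau-\tau-\sigma)=-\frac12\sigma x$, as claimed.
\end{proof}

Suppose that, for all $\bw$,
\begin{equation}\label{eq:scaled}
\E_j\|c\,\bg^j(\bw)-\nabla F(\bw)\|^2\le b^j+m^j\|\nabla F(\bw)\|^2.
\end{equation}
Every realization of $\bg^j$ is the gradient of a convex combination of losses, so Lemma~\ref{lem:key} applies. The point $\bz$ associated with $\bw^j$ is determined by the past. We may therefore use \eqref{eq:scaled} at $\bz$, which gives
\begin{equation}\label{eq:step}
\begin{aligned}
\E_jM_\tau(\bw^{j+1})\le{}&M_\tau(\bw^j)+\frac{\eta\,b^j}{2cx}\\
&-\frac{\eta(x^2-m^j)}{2cx}\|\bu_\tau(\bw^j)\|^2.
\end{aligned}
\end{equation}

\emph{Proof of \eqref{eq:round}.} Take $c=1$. We write $x_j$ for $x_n^j$ and set $\tau_j=(x_j-1)/\xi$. Backward induction in \eqref{eq:rec} shows that $x_j\ge x_{j+1}\ge x_t$. Also,
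\[
\tau_j-\tau_{j+1}=\eta\,(x_{j+1}^2-m^j)/x_{j+1}.
\]
Apply \eqref{eq:step} with $\tau=\tau_{j+1}$, and then \eqref{eq:shift} with $h=\tau_j-\tau_{j+1}$. This gives
\[
\E M_{\tau_{j+1}}(\bw^{j+1})\le\E M_{\tau_j}(\bw^j)+\frac{\eta\,b^j}{2x_{j+1}}.
\]
By \eqref{eq:sandwich}, $M_{\tau_0}(\bw^0)\le F(\bw^0)/x_0$ and $F(\bw^t)\le[1+\kappa(x_t-1)]M_{\tau_t}(\bw^t)$. Summing over $j<t$ proves \eqref{eq:round}.

\emph{Proof of \eqref{eq:closed}.} Use the constants $b,m$ in every round, and take $x_t=x$. Let $y=x_{j+1}$, so that $x_j=y+\eta\xi(y^2-m)/y$. Squaring gives $x_j^2-m\ge(1+2\eta\xi)(y^2-m)$, and hence
\[
x_0\ge\sqrt{x^2-m}\,(1+2\eta\xi)^{t/2}.
\]
In the same way, the midpoint $\bar y$ of $[y,x_j]$ satisfies $\bar y^2-m\le(1+\eta\xi/2)^2(y^2-m)$. The function $r\mapsto1/(r^2-m)$ is convex for $r>\sqrt m$, so its mean over $[y,x_j]$ is at least its value at $\bar y$. Therefore
\[
\frac{\eta\xi}{x_{j+1}}=\frac{x_j-y}{y^2-m}\le\Big(1+\frac{\eta\xi}2\Big)^2\int_{x_{j+1}}^{x_j}\frac{\mathrm dr}{r^2-m}.
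\]
These integrals add up to at most $I_m(x)$. Substituting into \eqref{eq:round} completes the proof.

\section{Proof of Theorems~\ref{th:long} and~\ref{th:sample}(a)}\label{app:long}
We keep the notation of Appendix~\ref{app:round}. Assume \eqref{eq:scaled} with constants $b,m$, and let $x=1+c\xi\tau>\sqrt m$. Sum \eqref{eq:step} over $j<T$, and use $M_\tau\ge0$ together with $xM_\tau(\bw^0)\le F(\bw^0)$, which follows from \eqref{eq:sandwich}. With $b_T=b+2cF(\bw^0)/(\eta T)$, we obtain
\begin{equation}\label{eq:avg}
\frac1T\sum_{j=0}^{T-1}\E\|\bu_\tau(\bw^j)\|^2\le\frac{b_T}{x^2-m}.
\end{equation}
For $0\le\tau'\le\tau''$, relations \eqref{eq:expand}, \eqref{eq:int} and \eqref{eq:pl} give, at every $\bw$,
\[
\begin{aligned}
F(\bw)\le{}&\frac{\tau'(1+L\tau')}2\|\bu_{\tau'}\|^2+\frac12\int_{\tau'}^{\tau''}\|\bu_\tau\|^2\,\mathrm d\tau\\
&+\frac{1+\xi\tau''}{2\xi}\|\bu_{\tau''}\|^2.
\end{aligned}
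\]
Average this over the iterates, apply \eqref{eq:avg} to each term, and substitute $\tau=(x-1)/(c\xi)$. For $1\le x'\le x''$ with $x'>\sqrt m$,
\begin{equation}\label{eq:three}
\begin{aligned}
\frac1T\sum_{j=0}^{T-1}\E F(\bw^j)&\le\frac{b_T}{2c\xi}\Big[\frac\kappa c\,\frac{(x'-1)(x'-1+c/\kappa)}{x'^2-m}\\
&+\int_{x'}^{x''}\!\frac{\mathrm dx}{x^2-m}+\frac{x''-1+c}{x''^2-m}\Big].
\end{aligned}
\end{equation}
For $m\ge1-c$, take $x'=x_-$ and $x''=x_+$, passing to the limit when $c=1$. If $x_-=1$, the first term vanishes. Otherwise $x_-^2-m=x_-(x_--1+c/\kappa)$. For $c<1$ we also have $x_+^2-m=x_+(x_+-1+c)$. Hence the bracket in \eqref{eq:three} equals $J(c,m)$. With $c=1$, averaging over the modules proves Theorem~\ref{th:long}.

For Theorem~\ref{th:sample}(a), let $c=1-\delta$. Then
\[
\nabla F-c\,\bg^j=\sum_k(\rho_k-c\,a_k^j)\nabla F_k.
\]
Since $Z^j\ge c$, the coefficients are nonnegative, and their sum is $\delta$. By Assumption~\ref{as:sample}, \eqref{eq:scaled} holds with $b=\delta^2\zeta_1$ and $m=\delta^2\zeta_2$. The condition $m\ge1-c$ is the same as $\delta\zeta_2\ge1$, so the claim follows as $T\to\infty$. For $\delta\zeta_2<1$, the choice $x'=x''=1$ in \eqref{eq:three} gives the bound stated after the theorem.

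\section{Proof of Theorems~\ref{th:converse} and~\ref{th:sample}(b)}\label{app:converse}
\emph{The global risk.} Fix $b>0$, $0<c\le1$ and $m\ge1-c$. Let $B(u)=\sqrt{b+mu^2}$. For $x>\sqrt m$, the equation $B(u)=xu$ has the solution $U(x)=\sqrt{b/(x^2-m)}$. The tangent of $B$ at this point is
\[
\ell_x(u)=\frac mx\,u+\sqrt{b\,(1-m/x^2)}.
\]
We also set $U(\infty)=0$ and $\ell_\infty=\sqrt b$. By the Cauchy--Schwarz inequality, $|\ell_x|\le B$.

Let $\psi$ equal $B$ on $[U(x_+),U(x_-)]$, and continue it by $\ell_{x_+}$ to the left and by $\ell_{x_-}$ to the right. Then $\psi$ is convex and continuously differentiable, $|\psi|\le B$, and
\[
1-c=m/x_+\le\psi'\le m/x_-\le1-c/\kappa.
\]
Consequently, the function
\begin{equation}\label{eq:inverse}
w(u)=\frac{u-\psi(u)}{c\xi}
\end{equation}
has derivative in $[1/L,1/\xi]$. Let $F$ be a function whose derivative is the inverse of \eqref{eq:inverse}. It is twice continuously differentiable, with $\xi\le F''\le L$.

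\emph{The gap at the origin.} The minimizer of $F$ is $w(0)<0$. Let $u_0=F'(0)$, so that $\psi(u_0)=u_0$. Integration by parts gives
\[
F(0)-F^*=\frac1{c\xi}\int_0^{u_0}(\psi(u)-u)\,\mathrm du.
\]
The integral is the area of the set $\{(u,v):0\le u\le v\le\psi(u)\}$. Since $\psi'<1$, for each $x\ge1$ the equation $\psi(u)=xu$ has exactly one solution $V(x)>0$. The substitution $v=xu$ shows that the area is $\frac12\int_1^\infty V(x)^2\,\mathrm dx$.

On $[x_-,x_+]$ we have $V=U$. Let $s_\pm=m/x_\pm$. For $x<x_-$ and $x>x_+$, respectively, the tangent lines give
\[
V(x)=U(x_\mp)\,\frac{x_\mp-s_\mp}{x-s_\mp}.
\]
At a finite endpoint, $U(x_\pm)^2(x_\pm-s_\pm)=b/x_\pm$. Hence
\[
\int_1^{x_-}V^2=\frac b{x_-}\cdot\frac{x_--1}{1-s_-},\qquad\int_{x_+}^\infty V^2=\frac b{x_+}.
\]
If $x_->1$, then $1-s_-=c/\kappa$. Comparing with \eqref{eq:J}, we find
\begin{equation}\label{eq:value}
F(0)-F^*=\frac{b\,J(c,m)}{2c\xi}.
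\end{equation}

\emph{The local losses.} Give every sample of a heard UE the loss $f_{\mathrm h}$, and every sample of a silent UE the loss $f_{\mathrm s}$, where
\[
f_{\mathrm h}(w)=\frac\xi2w^2,\qquad f_{\mathrm s}=\frac{F-(1-\delta)f_{\mathrm h}}\delta.
\]
The global risk is $F$. Moreover, $\xi\le f_{\mathrm s}''\le\xi+(L-\xi)/\delta\le\epsilon$, so Assumption~\ref{as:convex} holds.

The second instance is the mirror image under $w\mapsto-w$. It has the same $\Gamma$ and satisfies the same assumptions. Since $f_{\mathrm h}$ is even, each output $\hat w$ of an algorithm has the same law in both instances. Convexity gives $\frac12[F(\hat w)+F(-\hat w)]\ge F(0)$. By \eqref{eq:gap} and \eqref{eq:value},
\begin{equation}\label{eq:twopoint}
\frac{\Phi_t^++\Phi_t^-}2\ge\Gamma+\frac{b\,J(c,m)}{2c\xi}.
\end{equation}
It remains to verify the growth conditions. Write $u=F'(w)$.

\emph{Theorem~\ref{th:converse}.} Take $c=1$ and $b,m$ from \eqref{eq:bm}. By \eqref{eq:inverse}, $f_{\mathrm h}'=u-\psi(u)$ and $f_{\mathrm s}'=u+\frac{1-\delta}\delta\psi(u)$. Therefore
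\[
(1-\delta)f_{\mathrm h}'^2+\delta f_{\mathrm s}'^2=u^2+\frac{1-\delta}\delta\psi(u)^2\le\zeta_1+\zeta_2u^2.
\]
This is Assumption~\ref{as:avg}, and \eqref{eq:twopoint} becomes \eqref{eq:converse}.

\emph{Theorem~\ref{th:sample}(b).} Take $c=1-\delta$, $m=\delta^2\zeta_2$ and $b=\min\{\delta,1-\delta\}^2\zeta_1$. Now $f_{\mathrm s}'=\psi(u)/\delta$, so $f_{\mathrm s}'^2\le\zeta_1+\zeta_2u^2$.

For the heard UEs, $f_{\mathrm h}'=(u-\psi(u))/c$ is increasing in $u$. We have
\[
\psi(u)\ge\ell_{x_+}(u)=\delta u+\sqrt{b\,(1-1/\zeta_2)},
\]
with equality for $u\le0$. Let $\omega=\sqrt{b\,(1-1/\zeta_2)}/c$. Then $f_{\mathrm h}'=u-\omega$ for $u\le0$, and $-\omega\le f_{\mathrm h}'\le u-\omega$ for $u\ge0$. Since $b\le c^2\zeta_1$, the Cauchy--Schwarz inequality gives
\[
|f_{\mathrm h}'|\le|u|+\sqrt{\zeta_1(1-1/\zeta_2)}\le\sqrt{\zeta_1+\zeta_2u^2}.
\]
Thus Assumption~\ref{as:sample} holds, and \eqref{eq:twopoint} is the claimed bound.

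\end{document}
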